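# Convex Costs and Difference Constraints in the Mixing Set with Divisible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the mixed-integer set
$$s+c_tz_t\ge b_t\quad(1\le t\le m),\qquad 0\le s\le U,\qquad z\ \text{integer},$$
where of any two capacities $c_t$ one divides the other. If all capacities are equal, total unimodularity allows one to add convex costs and difference constraints on $z$. We study how much of this survives when the capacities are only divisible. For bounded $z$, we minimize in polynomial time any sum of convex costs on $s$, on the variables $z_t$, and on differences of variables with the same capacity. In the absence of side constraints, we do the same for separable strictly convex quadratic costs on the slacks. Bounds and difference constraints between arbitrary variables admit a polynomial algorithm and a compact extended formulation, provided that all the difference constraints have polynomially bounded right-hand sides. Without this proviso, linear optimization is NP-hard and compact extended formulations need not exist, even if the capacities are powers of two.

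**Keywords:** mixed-integer programming, mixing sets, convex costs, extended formulations.

## 1 Introduction

Let $C_0<\dots<C_n$ be positive integers, each dividing the next, and let $I_0,\dots,I_n$ be a partition of $I=\{1,\dots,m\}$. Write $c_t=C_k$ for $t\in I_k$. Given integers $b_t$ and $U\ge0$, we denote by $DIV$ the set defined by
$$s+c_tz_t\ge b_t,\quad t\in I,\tag{1}$$
$$0\le s\le U,\tag{2}$$
$$z_t\ \text{integer},\quad t\in I.\tag{3}$$
This is the mixing set with divisible capacities, with an upper bound on $s$ as in [5, Section 7]. Rational data can be made integer by scaling.

The set with a single capacity was introduced by Günlük and Pochet [12]. Its usefulness in lot-sizing owes much to its stability. Miller and Wolsey [15] showed that integer bounds and difference constraints $z_t-z_{t'}\ge d$ can be appended to its convex hull without creating fractional vertices. Separable convex costs on $z$ are also tractable, by total unimodularity. Yu and Küçükyavuz [18] recently derived the convex hull from $L^\natural$-convexity, and showed that several $L^\natural$-convex costs can be convexified separately.

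For divisible capacities, Zhao and de Farias [20] solved the linear optimization problem, and Conforti, Di Summa and Wolsey [5] found a compact extended formulation. Conforti and Zambelli [6] obtained both results from a dynamic program. Deppert, Jansen and Klein [8] found the smallest feasible $s$ when the slacks of (1) have upper bounds. For arbitrary capacities, linear optimization is NP-hard [10].

The stability of the single capacity set does not carry over. It is observed in [5, Section 7.1] that the formulation given there is not totally unimodular. In fact one bound already creates fractional vertices. With $U=2$ and the rows $s+z_1\ge1$, $s+2z_2\ge2$, the midpoint $(1,0,\frac12)$ of $(0,1,1)$ and $(2,-1,0)$ is a vertex of $\operatorname{conv}(DIV)\cap\{z_1\ge0\}$. Nonnegativity of $z$ is treated in [5] by a disjunction with one term per bound. Applied to convex costs, this device needs a term for every breakpoint, and hence exponentially many terms for a cost such as $z_t^2$.

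We ask *which convex costs and side constraints remain tractable over $DIV$*. To our knowledge this question has not been considered. Our costs have the form $\phi(s)+g(z)$, with
$$g(z)=\sum_{t\in I}\psi_t(z_t)+\sum_{(t,t')\in E}\psi_{tt'}(z_t-z_{t'}),\tag{4}$$
where $E$ is a set of pairs of rows. We make the following assumptions.

- Each $\psi$ is a convex function from $\mathbb Z$ to $\mathbb Q\cup\{+\infty\}$. It is finite exactly on a given interval, which is bounded in the case of $\psi_t$. Thus (4) can express bounds and difference constraints.
- The function $\phi$ is convex and continuous on $[0,U]$, and a rational minimizer $s^*$ is given.
- The finite values at integers, and $\phi(s^*)$, are rational and computable in polynomial time.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of inequalities, and it is *compact* if the size is polynomial in the encoding length of the data. We prove the following.

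- If every pair in $E$ joins rows of equal capacity, then $\phi+g$ can be minimized over $DIV$ in polynomial time (Theorem 5). This is our main result, and it includes the separable case $E=\emptyset$.
- Under the same assumption, the connected components of $(I,E)$ can be convexified one at a time in a network formulation that does not depend on the costs (Theorem 7).
- Separable strictly convex quadratic costs on the slacks of (1) can be minimized over $DIV$ in polynomial time (Theorem 8).
- Suppose that bounds and arbitrary difference constraints are added, the latter with right-hand sides at most $D$ in absolute value. Then separable convex minimization takes time polynomial in $D$ and the encoding length, and the convex hull has an extended formulation of such size (Theorem 10). This covers the lot-sizing constraints $0\le z_{t+1}-z_t\le1$.
- For unrestricted $D$, linear optimization is NP-hard, and extended formulations may need size $2^{\Omega(\sqrt m/\log m)}$ (Theorem 12).

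The approach can be outlined as follows. As in [5, 6], we choose the digits of $s$, and a choice of digits is a path in a small network. With a convex cost, the best continuation from a node depends on the whole path by which the node was reached, so ordinary dynamic programming fails. However, the dependence is monotone: the larger the digits already chosen, the smaller the best continuation. An optimal policy is therefore described by one threshold per node, and the thresholds can be found by binary search.

## 2 Blocks and Their Types

For an integer $i$, define the vector $\ell(i)$ by
$$\ell_t(i)=\left\lceil\frac{b_t-i}{c_t}\right\rceil,\quad t\in I.$$
A point $(s,z)$ with $z$ integer lies in $DIV$ if and only if
$$0\le i\le s\le U\quad\text{and}\quad z\ge\ell(i)\tag{5}$$
for some integer $i$; one may take $i=\lfloor s\rfloor$. We have $\ell_t(i)=\ell_t(i-1)-1$ if $i\equiv b_t\pmod{c_t}$, and $\ell_t(i)=\ell_t(i-1)$ otherwise. In the first case we say that row $t$ *jumps* at $i$.

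Let $N$ be the least multiple of $C_n$ greater than $\max\{U,C_n\}$. Set $L=\lceil\log_2N\rceil$, $C_{-1}=1$ and $C_{n+1}=N$. We define a binary tree of integer intervals, called *blocks*. The root is $[0,N)$. A block of length $r$ with $C_k<r\le C_{k+1}$ is split into a left child of length $\lceil r/(2C_k)\rceil C_k$ and a right child consisting of the remaining integers. Blocks of length one are leaves.

By induction from the root, the blocks of length $C_k$ are the intervals $[hC_k,(h+1)C_k)$ in $[0,N)$. Every block with length in $(C_k,C_{k+1}]$ is a union of these, and lies in a block of length $C_{k+1}$.

Let $\rho=C_{k+1}/C_k$. Until the length $C_k$ is reached, the lengths at depth $d$ below a block of length $C_{k+1}$ are $C_k\lfloor\rho/2^d\rfloor$ and $C_k\lceil\rho/2^d\rceil$. Hence only $O(L)$ lengths occur in the tree. In particular the tree has depth $O(L)$, and every subinterval of $[0,N)$ is a disjoint union of $O(L)$ blocks. Distinct blocks of equal length are disjoint.

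The *type* of the block $[a,a+r)$ consists of $r$ and the function $j\mapsto\ell(a+j)-\ell(a)$, $0\le j<r$. A row jumps *inside* this block if it jumps at some $i$ with $a<i<a+r$.

**Lemma 1.**

1. *If the blocks $B$ and $B+\Delta$ have the same type, then so do their left children, and so do their right children. If in addition row $t$ jumps inside $B$, then $c_t$ divides $\Delta$.*
2. *There are $O(mL)$ types, and one can test in polynomial time whether two blocks have the same type.*

*Proof.* The way a block is split depends only on its length. A row that jumps at $i$ inside $B$ also jumps at $i+\Delta$. This proves 1.

For 2, fix a length $r$ with $C_k<r\le C_{k+1}$. Blocks of this length start at multiples of $C_k$. Hence those inside which no row of capacity greater than $C_k$ jumps all have the same type. Give them the label $0$. Label each of the others with a row $t$ of largest capacity that jumps inside it, choosing the least index in case of a tie.

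A block with label $t$ lies in a block of length $c_t$, and contains the only integer of that block that is congruent to $b_t$ modulo $c_t$. All blocks of length $c_t$ are subdivided in the same way. So two blocks of length $r$ with label $t$ differ by a multiple of $c_t$. No row of larger capacity jumps inside them, and therefore they have the same type.

Conversely, the type determines the label. Thus a type is identified by its length and one of $m+1$ labels, and the label of a block is easily computed. □

Let $\mathcal N$ be the acyclic network whose nodes are the types. Each type of length at least two has a *left arc* and a *right arc*, leading to the types of its children. The source is the type of the root and the sink is the type of length one. By Lemma 1, $\mathcal N$ can be built in polynomial time. We use two correspondences.

- The integers $i$ in a block of type $A$ correspond to the paths from $A$ to the sink. The vector $(i,\ell(i))$ is an affine function of the incidence vector of the path. Indeed, passing from a block to a child changes the starting point $a$, and the vector $\ell(a)$, by amounts that depend only on the arc.
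- The blocks of type $A$, from left to right, correspond to the paths from the source to $A$, in lexicographic order. By counting paths we can find the $h$-th block of type $A$ in polynomial time.

## 3 Minimizing a Monge Function

Call $(p,q,p',q')$ a *parallel quadruple* if there are blocks $B$ and $B+\Delta$ of the same type, with $\Delta>0$, such that $p<q$ lie in $B$, $p'=p+\Delta$ and $q'=q+\Delta$. Then $p<q<p'<q'$, and there are integer vectors $u,v\ge0$ with
$$\ell(q)=\ell(q')+u,\qquad \ell(p')=\ell(q')+v,\qquad \ell(p)=\ell(q')+u+v.\tag{6}$$
If some row of $I_k$ jumps inside $B$, then $u_t=\Delta/C_k$ for all $t\in I_k$, by Lemma 1. Otherwise $v_t=0$ for all $t\in I_k$. Hence
$$\text{on each } I_k,\ \text{at least one of } u,v \text{ is constant.}\tag{7}$$

A real function $F$ on an integer interval $J\subseteq[0,N)$ is *Monge* if
$$F(q)+F(p')\le F(p)+F(q')\tag{8}$$
for every parallel quadruple in $J$. Convex functions are Monge. The next proof uses the standard fact that an inequality such as (8) makes minimizers move monotonically (see Topkis [17]).

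**Proposition 2.** *A Monge function can be minimized over $J$ with $O(mL^2)$ comparisons of its values and polynomially many other operations.*

*Proof.* Call a block contained in $J$ *right-leaning* if the least minimizer of $F$ on the block lies in its right child.

Let $B$ and $B+\Delta$ be blocks of the same type in $J$, with $\Delta>0$. Suppose that $B+\Delta$ is right-leaning and $B$ is not. Let $q'$ and $p$ be their least minimizers, and set $q=q'-\Delta$ and $p'=p+\Delta$. Then $(p,q,p',q')$ is a parallel quadruple with $F(p)\le F(q)$ and $F(q')<F(p')$. This contradicts (8).

Hence each type $A$ has a threshold $\theta_A$ such that a block of type $A$ in $J$ is right-leaning exactly when it starts before $\theta_A$. Given the thresholds of the type of a block and of all shorter types, we find the least minimizer on the block by descending the tree, without evaluating $F$.

We compute the thresholds in order of increasing length. To test whether a block of type $A$ is right-leaning, we find the least minimizers on its two children and make one comparison. Binary search over the blocks of type $A$ in $J$ then gives $\theta_A$ after $O(L)$ comparisons. Finally we split $J$ into $O(L)$ blocks and compare their minimizers. □

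## 4 The Main Result

We extend each $\psi$ to real arguments by linear interpolation, and define
$$G(\mu)=\min\{g(z):z\in\mathbb R^I,\ z\ge\mu\}.$$
If $\mu$ is integer and $G(\mu)$ is finite, then by total unimodularity the minimum is attained at an integer point. Finding such a point, or deciding that $G(\mu)=+\infty$, is a convex cost dual network flow problem, which can be solved in polynomial time [1, 13].

By (5), minimizing $\phi+g$ over $DIV$ amounts to minimizing
$$F(i)=\phi(\max\{i,s^*\})+G(\ell(i))\tag{9}$$
over the integers $0\le i\le U$. Since $\ell$ is nonincreasing, $F$ is finite on a final segment of $[0,U]$, possibly empty. This segment is found by binary search.

The following exchange is the translation submodularity of discrete convex analysis [16].

**Lemma 3.** *Given vectors $z,z'$ and a number $\alpha\ge0$, let*
$$z^1_t=\min\{z_t+\alpha,\,z'_t\},\qquad z^2_t=\max\{z_t,\,z'_t-\alpha\}.$$

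1. *We have $z^1+z^2=z+z'$, and $z^1_t,z^2_t$ lie between $z_t$ and $z'_t$.*
2. *If $f$ is a convex function of one coordinate, or of the difference of two coordinates, then $f(z^1)+f(z^2)\le f(z)+f(z')$.*
3. *If $z_t\ge\mu_t$ and $z'_t\ge\mu_t+\alpha+\beta$ with $\beta\ge0$, then $z^1_t\ge\mu_t+\alpha$ and $z^2_t\ge\mu_t+\beta$.*

*Proof.* Let $w=z'-z$ and $\delta_t=\min\{\alpha,w_t\}$, so that $z^1=z+\delta$ and $z^2=z'-\delta$. The map $x\mapsto\min\{\alpha,x\}$ is nondecreasing and 1-Lipschitz, and it fixes $0$. Thus $\delta_t$ lies between $0$ and $w_t$, and $\delta_t-\delta_{t'}$ lies between $0$ and $w_t-w_{t'}$. This gives 1 and 2. Statement 3 follows from the definitions. □

In the rest of this section and in the next one, we assume that *every pair in $E$ joins rows of equal capacity*. Let $K_1,\dots,K_h$ be the connected components of $(I,E)$, and write $g(z)=\sum_e g_e(z_{K_e})$. For $0\le i\le U$ and $1\le e\le h$, define
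$$S_0(i)=\{(s,\tau_0):\ i\le s\le U,\ \tau_0\ge\phi(s)\},$$
$$S_e(i)=\{(z_{K_e},\tau_e):\ z_t\ge\ell_t(i)\text{ and }z_t\text{ integer for }t\in K_e,\ \ \tau_e\ge g_e(z_{K_e})\}.$$

**Lemma 4.** *For $0\le e\le h$ and every parallel quadruple in $[0,U]$,*
$$S_e(p)+S_e(q')\subseteq S_e(q)+S_e(p').$$

*Proof.* Let $e\ge1$, $(z,\tau)\in S_e(q')$ and $(z',\tau')\in S_e(p)$. By (7), one of $u,v$ has a constant value $\alpha$ on $K_e$. By (6), Lemma 3 produces two integer vectors with sum $z+z'$, one at least $\ell(q)$ and the other at least $\ell(p')$ on $K_e$. Their total cost is at most $\tau+\tau'$, so this amount can be shared between them.

For $e=0$, apply Lemma 3 to numbers $s\ge p$ and $s'\ge q'$, with $\mu=p$, $\alpha=q-p$ and $\beta=p'-p$. □

**Theorem 5.** *If every pair in $E$ joins rows of equal capacity, then $\phi+g$ can be minimized over $DIV$ in polynomial time. The algorithm solves $O(mL^2)$ convex cost dual network flow problems.*

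*Proof.* The value $F(i)$ in (9) is the sum over $e$ of the least value of $\tau_e$ on $S_e(i)$. By Lemma 4, $F$ is Monge on the interval where it is finite. Apply Proposition 2. □

## 5 Convexifying the Costs One at a Time

Let $\Pi$ be the polytope of unit flows from the source to the sink of $\mathcal N$. Its vertices are the incidence vectors $\chi^i$ of the paths corresponding to $0\le i<N$. A *decomposition* of $x\in\Pi$ is a vector $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\chi^i=x$.

A pair $(p,q')$ is *crossing* if there are blocks $B$ and $B+\Delta$ of the same type, with $\Delta>0$, such that $p$ lies in the left child of $B$ and $q'$ lies in the right child of $B+\Delta$. Such a pair extends to a parallel quadruple, and
$$\chi^p+\chi^{q'}=\chi^q+\chi^{p'},\qquad q^2+(p')^2<p^2+(q')^2.\tag{10}$$
The equation holds because the two paths exchange their parts after the common type of $B$ and $B+\Delta$.

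A decomposition is *uncrossed* if its support contains no crossing pair. This is similar to the coherent path decompositions of Danilov, Karzanov and Koshevoy [7], with a different order on the paths that reach a node.

**Lemma 6.** *Every $x\in\Pi$ has exactly one uncrossed decomposition $\lambda(x)$. It has $O(mL)$ nonzero entries and, for rational $x$, can be computed in polynomial time.*

*Proof.* By (10), a decomposition minimizing $\sum_i\lambda_ii^2$ is uncrossed.

Let $\lambda$ be any uncrossed decomposition, and call $\sum_{i\in B}\lambda_i$ the mass of the block $B$. The root has mass one. Consider the types in order of decreasing length, so that the masses of the blocks of type $A$ are known when $A$ is reached.

The total mass of their right children is the flow on the right arc of $A$. If one of these blocks has positive mass in its right child, then all earlier ones have zero mass in their left children. So the flow on the right arc is assigned greedily to the leftmost blocks. This determines the masses of all the children.

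At most one block of each type has its mass divided between its two children, which gives the bound on the support. The computation needs to store only the blocks of positive mass. □

Set $S_e(i)=\emptyset$ for $i>U$, and define
$$Y_e=\{(\chi^i,y_e):\ 0\le i<N,\ y_e\in S_e(i)\},$$
$$Y=\{(\chi^i,y_0,\dots,y_h):\ 0\le i<N,\ y_e\in S_e(i)\text{ for all }e\}.$$
By (5), $Y$ projects onto the joint epigraph of $\phi,g_1,\dots,g_h$ over $DIV$.

**Theorem 7.** *Assume that every pair in $E$ joins rows of equal capacity, and let $x\in\Pi$. Then $(x,y_e)\in\operatorname{conv}(Y_e)$ if and only if*
$$y_e\in\sum_{i:\,\lambda_i(x)>0}\lambda_i(x)\operatorname{conv}(S_e(i)).\tag{11}$$
*Consequently, $(x,y_0,\dots,y_h)\in\operatorname{conv}(Y)$ if and only if $(x,y_e)\in\operatorname{conv}(Y_e)$ for every $e$.*

*Proof.* Clearly (11) implies $(x,y_e)\in\operatorname{conv}(Y_e)$. Conversely, let $(x,y_e)\in\operatorname{conv}(Y_e)$. Then (11) holds with some decomposition $\lambda$ of $x$ in place of $\lambda(x)$. The set of all such $\lambda$ is compact, because each nonempty $\operatorname{conv}(S_e(i))$ is a compact set plus the ray in direction $\tau_e$.

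Choose such a $\lambda$ minimizing $\sum_i\lambda_ii^2$. If its support contained a crossing pair $(p,q')$, we could move a small equal weight from $p,q'$ to $q,p'$. By Lemma 4 and (10), this would contradict the choice of $\lambda$. Hence $\lambda=\lambda(x)$.

The multipliers in (11) are the same for all $e$, and $\prod_e\operatorname{conv}(S_e(i))=\operatorname{conv}(\prod_eS_e(i))$. The last statement follows. □

In particular, take $E=\emptyset$ and let $\psi_t$ be zero on an interval. Then in the flow space the bounds can be convexified for each variable separately, and the results intersected.

## 6 Quadratic Holding Costs

In lot-sizing, the slack $y_t=s+c_tz_t-b_t$ represents a stock level. When $z=\ell(s)$, the slack is a periodic function of $s$, so the monotonicity used above is absent. For quadratic costs, the thresholds can instead be placed on another parameter. Put $y_0=s$.

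**Theorem 8.** *Let $w_t,h_t$ be rational numbers with $w_0\ge0$ and $w_t>0$ for $t\in I$. Then $\sum_{t=0}^m(w_ty_t^2+h_ty_t)$ can be minimized over $DIV$ in polynomial time.*

*Proof.* We may assume that $w$ and $h$ are integer. For fixed $z$, the best $s$ is either an integer endpoint of its range or the stationary point, whose denominator divides $2\sum_tw_t$. Multiply $s$, $b$, $U$, $h$ and the capacities by $2\sum_tw_t$. This only rescales the objective, and we may now restrict $s$ to be integer.

For $t\in I$, let $\gamma_t=\max\{0,\lceil-h_t/(2w_t)-c_t/2\rceil\}$. The numbers $\gamma_t,\dots,\gamma_t+c_t-1$ contain a cheapest nonnegative value of $y_t$ in each residue class modulo $c_t$. Replace $b_t$ by $b_t+\gamma_t$ and $h_t$ by $h_t+2w_t\gamma_t$. Now $z=\ell(s)$ is optimal for each integer $s$, and we have to minimize
$$F(i)=\sum_{t=0}^m\big(w_ty_t(i)^2+h_ty_t(i)\big),\qquad y_0(i)=i,\quad y_t(i)=(i-b_t)\bmod c_t.$$

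Define $\kappa(a)=2\sum_tw_ty_t(a)$, and consider a block of type $A$ starting at $a$. The numbers $\eta_t(j)=y_t(a+j)-y_t(a)$ depend only on $A$ and $j$. We have
$$F(a+j)-F(a)=\kappa(a)\,j+f_A(j),\tag{12}$$
where
$$f_A(j)=\sum_{t=0}^m\Big(w_t\eta_t(j)^2+h_t\eta_t(j)+2w_ty_t(a)\big(\eta_t(j)-j\big)\Big).$$
If $\eta_t(j)\ne j$, then row $t$ jumps inside the block, and the position of the jump determines $y_t(a)$. Therefore $f_A$ depends only on $A$.

Let $A'$ and $A''$ be the types of the left and right child, and let $r'$ be the length of $A'$. The number $e_A=\kappa(a+r')-\kappa(a)=2\sum_tw_t\eta_t(r')$ also depends only on $A$. By (12),
$$f_A(j)=f_{A'}(j)\ \ \text{for } j<r',\qquad f_A(r'+j)=f_A(r')+e_Aj+f_{A''}(j).$$

For an integer $\kappa$, let $j_A(\kappa)$ be the least minimizer of $\kappa j+f_A(j)$. It equals either $j_{A'}(\kappa)$ or $r'+j_{A''}(\kappa+e_A)$. Since $j_A$ is nonincreasing, the second case occurs exactly when $\kappa$ is below a threshold. This threshold is at most $2\max_j|f_A(j)|+1$ in absolute value, so it has polynomial encoding length.

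As in Proposition 2, we find the thresholds by binary search, in order of increasing length. We then split $[0,U]$ into $O(L)$ blocks. By (12), a block of type $A$ starting at $a$ has the minimizer $a+j_A(\kappa(a))$. □

If the scaling of $s$ is omitted, the proof solves the problem with $s$ integer. Taking $U=C_n$ and $b$ sufficiently small, we obtain a polynomial algorithm for the closest vector problem in the lattice
$$\{(s+c_tz_t)_{t\in I}:\ s\in\mathbb Z,\ z\in\mathbb Z^I\}$$
under any weighted Euclidean norm. Closely related problems arise in least squares phase unwrapping [2].

## 7 Difference Constraints between Different Capacities

We now allow arbitrary pairs in $E$. Let $Z$ be the polytope defined by
$$\underline z\le z\le\overline z,\qquad z_t-z_{t'}\ge d_{tt'},\quad(t,t')\in E,\tag{13}$$
with integer data. Let $X=\{(s,z)\in DIV:z\in Z\}$, and let $D\ge0$ be an integer with $|d_{tt'}|\le D$ for all $(t,t')\in E$. The bounds $\underline z,\overline z$ are not restricted by $D$.

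### 7.1 Small Right-Hand Sides

Set $\Gamma=2m(D+1)$. A *mark* is one of the functions $\ell_t$, or one of the $2m$ bounds regarded as a constant function. Two marks are *unlike* if one is $\ell_t$ and the other is a bound or a function $\ell_{t'}$ with $c_{t'}\neq c_t$.

**Lemma 9.** *The integers in $[0,U]$ can be partitioned into $O(m^2\Gamma)$ intervals with the following property. On each interval, for any two unlike marks $f,f'$, either both are constant, or $f-f'>\Gamma$ throughout, or $f'-f>\Gamma$ throughout. The partition is found in time polynomial in $D$ and the encoding length.*

*Proof.* Cut between $i-1$ and $i$ whenever there are unlike marks with $|f(i)-f'(i)|\le\Gamma+1$, one of which changes between $i-1$ and $i$.

The difference $f-f'$ changes by at most one in each step. So if $|f-f'|\le\Gamma$ at some point of a resulting interval, then neither mark changes between that point and its neighbours in the interval. By induction both are constant on the interval. Otherwise $|f-f'|>\Gamma$ throughout, and the sign cannot change.

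To count the cuts, let $f=\ell_t$, and let $f'$ be a bound or have larger capacity. Then $f-f'$ is within distance one of an affine function with slope at most $-1/(2c_t)$. The cuts caused by this pair therefore lie in an explicit interval of length at most $4(\Gamma+2)c_t$. In that interval $f$ and $f'$ change $O(\Gamma)$ times. □

**Theorem 10.**

1. *The cost $\phi(s)+\sum_t\psi_t(z_t)$ can be minimized over $X$ in time polynomial in $D$ and the encoding length.*
2. *The polytope $\operatorname{conv}(X)$ has an extended formulation of size $O\big((D+1)m^4L(m+L)\big)$.*

*Proof.* 1. Let $g$ be $\sum_t\psi_t$ on $Z$ and $+\infty$ elsewhere. This function has the form (4). Fix an interval given by Lemma 9, and let $J$ be the part of it on which the function $F$ of (9) is finite. By Proposition 2, it suffices to show that $F$ is Monge on $J$.

The first term of $F$ is convex. So for a parallel quadruple in $J$ we must prove
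$$G(\mu+u)+G(\mu+v)\le G(\mu)+G(\mu+u+v),\tag{14}$$
where $\mu=\ell(q')$. The function $G$ is finite on the parallelogram with these four corners, because it is finite at the largest corner. Divide the parallelogram into a grid of small ones. The inequalities (14) for the small parallelograms add up to the one required. We may therefore let $\mu,u,v$ describe a small one, with $u+v\le\mathbf 1$.

Property (7) still holds. Moreover $\mu$ is a convex combination of vectors $\ell(i)$ with $i\in J$. Hence, by Lemma 9,
$$c_t\ne c_{t'}\ \text{ and }\ |\mu_t-\mu_{t'}|\le\Gamma\quad\Longrightarrow\quad u_t=v_t=0.\tag{15}$$

Let $z$ and $z'$ attain $G(\mu)$ and $G(\mu+u+v)$. By Lemma 3 with $\alpha=0$, we may replace them by their componentwise minimum and maximum, so that $z\le z'$. Lemma 3 with $\alpha=1$ then gives vectors $z^1\ge\mu+u+v$ and $z^2\ge\mu$ of no greater total cost. So $z^1$ also attains $G(\mu+u+v)$. Replacing $z'$ by $z^1$, we may assume
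$$z\le z'\le z+\mathbf 1.$$

Consider the graph on $I$ formed by the difference constraints whose slack at $z$ is less than one. Call row $t$ *active* if $z_t<\mu_t+1$. Two active rows in the same component satisfy
$$|\mu_t-\mu_{t'}|\le(m-1)(D+1)+1\le\Gamma.$$
If the active rows of a component all have the same capacity, then one of $u,v$ is constant on them, by (7). Otherwise both vanish on them, by (15).

On each component, apply Lemma 3 with $\alpha$ equal to this constant, or with $\alpha=0$ if no row is active. Order the two outputs on each component so that, on the active rows, the first is at least $\mu+u$ and the second is at least $\mu+v$. Assemble the first outputs into one vector and the second outputs into another.

Both vectors lie between $z$ and $z+\mathbf 1$. Hence they are at least $\mu_t+1$ on each inactive row $t$. They also satisfy the constraints between different components, since these have slack at least one at $z$. The costs and the remaining constraints are covered by Lemma 3. This proves (14).

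2. Refine the partition of Lemma 9 into $O(m^2\Gamma L)$ blocks. For such a block $B$, let $W_B$ be the set of points $(s,z)$ satisfying
$$\sigma\le s\le U,\qquad z\ge\mu,\qquad z\in Z$$
for some $(\sigma,\mu)\in\operatorname{conv}\{(i,\ell(i)):i\in B\}$. By Section 2, this last polytope is an affine image of a flow polytope in $\mathcal N$. So $W_B$ has an extended formulation of size $O(mL+m^2)$. By (5), the polytopes $W_B$ cover $X$. We claim that $W_B\subseteq\operatorname{conv}(X)$.

Write $(\sigma,\mu)$ as a convex combination $\sum_i\lambda_i(i,\ell(i))$, keeping only the indices with $\lambda_i>0$. It suffices to treat the case where $s\in\{\sigma,U\}$ and $z$ is a vertex of $\{z\in Z:z\ge\mu\}$. At a vertex, each $t$ is joined by tight difference constraints to an index at which a bound or an inequality of $z\ge\mu$ is tight. Thus
$$z_t=\sum_i\lambda_if_t(i)+\delta_t$$
for a mark $f_t$ and an integer $\delta_t$ with $|\delta_t|\le(m-1)D$. Define $z_t(i)=f_t(i)+\delta_t$.

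Each inequality in the conditions $z(i)\in Z$ and $z(i)\ge\ell(i)$ has the form
$$f(i)-f'(i)\ge\delta,$$
where the marks $f,f'$ and the integer $\delta$ do not depend on $i$, and $|\delta|\le\Gamma$. This inequality holds on average with respect to $\lambda$. On $B$, the function $f-f'$ is of one of three kinds:

- it is constant;
- it stays above $\Gamma$, or stays below $-\Gamma$;
- it takes at most two values, which are consecutive integers (this is the case for two rows of equal capacity).

In each case the averaged inequality implies the inequality for every $i$ with $\lambda_i>0$. Taking $s(i)=i$ or $s(i)=U$, we have written $(s,z)$ as a convex combination of points $(s(i),z(i))\in X$. This proves the claim.

By a theorem of Balas [3], the convex hull of a union of polytopes with extended formulations of sizes $r_B$ has one of size at most $\sum_B(r_B+1)$. The bound follows. □

### 7.2 Large Right-Hand Sides

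With large right-hand sides, a few difference constraints can compute a square. The next lemma does this by repeated folding, an idea used by Ben-Tal and Nemirovski [4] and by Kaibel and Pashkovich [14]. Networks with exponentially many breakpoints go back to Zadeh [19], and Disser and Skutella [9] encoded a partition problem in such networks.

Let $M_1,\dots,M_k$ be positive integers. Set $T_j=M_{j+1}+\dots+M_k$, and assume that $M_j\ge T_j$ for $1\le j\le k$. Given integers $p_0,q_0$, consider the following system in integer variables:
$$\begin{aligned}
&p_j\le p_{j-1},\qquad p_j\le q_{j-1}+\lfloor T_{j-1}/2\rfloor, &&1\le j\le k,\\
&q_j\ge q_{j-1},\qquad q_j\ge p_{j-1}-\lceil T_{j-1}/2\rceil, &&1\le j\le k,\\
&p_k=q_k.
\end{aligned}\tag{16}$$
Write $x_j=p_j-q_j$ and $\Theta=T_0x_0-\sum_{j=1}^kM_jx_j$.

**Lemma 11.** *Every solution of (16) satisfies $\Theta\ge x_0^2$. A solution with $\Theta=x_0^2$ exists if and only if $x_0$ is a subset sum of $M_1,\dots,M_k$. In that case there is one with all variables in $[q_0,p_0]$.*

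*Proof.* The system implies
$$x_j\le\min\{x_{j-1},\,T_{j-1}-x_{j-1}\}.\tag{17}$$
The function $x(T_{j-1}-x)$ is symmetric about $T_{j-1}/2$ and strictly increasing to the left of that point. Hence
$$x_{j-1}(T_{j-1}-x_{j-1})\ge x_j(T_{j-1}-x_j)=x_j(T_j-x_j)+M_jx_j,$$
with equality exactly when (17) is tight. Summing over $j$ and using $x_k=0$ gives $\Theta\ge x_0^2$.

Let $\Sigma_j$ be the set of subset sums of $M_{j+1},\dots,M_k$. It is invariant under $x\mapsto T_j-x$. If all the inequalities (17) are tight, backward induction gives $x_j\in\Sigma_j$ for all $j$.

Conversely, suppose $x_{j-1}\in\Sigma_{j-1}$. Take $p_j$ as large and $q_j$ as small as the four inequalities of index $j$ allow. Then
$$x_j=\min\{x_{j-1},\,T_{j-1}-x_{j-1},\,\lfloor T_{j-1}/2\rfloor\},$$
so (17) is tight by integrality. One of $x_{j-1}$ and $T_{j-1}-x_{j-1}$ lies in $\Sigma_j$. That number is at most $T_j\le T_{j-1}/2$, and thus equals $x_j$. Starting from $x_0\in\Sigma_0$, we reach $x_k=0$, and $q_0\le q_j\le p_j\le p_0$ for all $j$. □

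**Theorem 12.** *Consider the sets $X$ in which all capacities are powers of two and $|d_{tt'}|\le1$ whenever $c_t\ne c_{t'}$.*

1. *Linear optimization over these sets is NP-hard.*
2. *For infinitely many $m$ there is such a set, with data of $O(\sqrt m)$ bits each, for which every extended formulation of $\operatorname{conv}(X)$ has size $2^{\Omega(\sqrt m/\log m)}$.*

*Proof.* Given nonnegative integers $a_0,\dots,a_r$, we construct a set $X$ such that a face of $\operatorname{conv}(X)$ projects onto
$$R=\operatorname{conv}\Big\{\xi\in\{0,1\}^r:\ \sum_{i=1}^ra_i\xi_i=a_0\Big\}.$$
We reverse the signs of all integer variables. A row of (1) then reads $s\ge c_tz_t+b_t$, and (13) keeps its form.

*The construction.* Let $\Lambda$ be the least power of two greater than $1+a_0+\dots+a_r$. Set $\delta_i=4^{i-1}\Lambda$ and $U=4^r\Lambda$. Introduce integer variables $\sigma$, $H_0$, and $H_i,P_i,Q_i$ for $1\le i\le r$, with the rows
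$$s\ge\sigma,\qquad s\ge\Lambda H_0,$$
$$s\ge4\delta_iH_i,\qquad s\ge4\delta_iQ_i-3\delta_i,\qquad s\ge2\delta_iP_i,\qquad 1\le i\le r.\tag{18}$$
Fix $H_r=0$, and write $\xi_i=Q_i-H_i$. Add $r+1$ copies of (16), each with its own variables, including $p_0$ and $q_0$:

- Copy $0$ has $p_0=\sigma+a_0$ and $q_0=0$. Its numbers $M_j$ are $\delta_r+a_r,\dots,\delta_1+a_1$. They satisfy $M_j\ge T_j$, since $\sum_{l<i}(\delta_l+a_l)<\delta_i/3+\Lambda<\delta_i$ for $i\ge2$.
- Copy $i$, for $1\le i\le r$, has $p_0=P_i+1$ and $q_0=Q_i$. Its numbers $M_j$ are $2^{2r-1},\dots,2,1$.

Restrict all integer variables to $[0,2U]$. Give each variable $\zeta$ of the copies the redundant row $s\ge\zeta-2U$, of capacity one. The resulting set $X$ has the required form. The number $m$ of its rows is of order $r^2$, and its data have $O(r+\log\Lambda)$ bits.

Let $\Theta_i$ be the function $\Theta$ of copy $i$. By Lemma 11, the affine functions
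$$\Psi_0=\Theta_0-2a_0\sigma-a_0^2,\qquad \Psi_i=\Theta_i-2(P_i-Q_i)-1$$
satisfy $\Psi_0\ge\sigma^2$ and $\Psi_i\ge(P_i-Q_i)^2$ on $X$.

*The face.* Consider the following list of affine functions. It starts with $s-\sigma$ and $\sigma-\Lambda H_0$. It continues, for $i=1,\dots,r$, with
$$H_{i-1}-4H_i-\xi_i\qquad\text{and}\qquad 2H_i-P_i.\tag{19}$$
It ends with
$$\Phi=\Psi_0+\Lambda^2\sum_{i=1}^r20^{i-1}(4\Psi_i-5\xi_i).$$
We claim that each function is nonnegative at the points of $X$ where all earlier ones vanish.

This is clear for the first two, and when they vanish $s=\delta_1H_0$. Suppose inductively that
$$s=\delta_iH_{i-1}+\sum_{l<i}\delta_l\xi_l,\qquad \xi_1,\dots,\xi_{i-1}\in\{0,1\}.$$
Then $\lfloor s/\delta_i\rfloor=H_{i-1}$, and (18) gives
$$H_{i-1}-4H_i\ge\max\{0,4\xi_i-3\}\ge\xi_i,\qquad H_{i-1}\ge2P_i.$$
So the first function in (19) is nonnegative. If it vanishes, then $\xi_i\in\{0,1\}$ and $H_{i-1}=4H_i+\xi_i$. This gives $P_i\le2H_i$ and continues the induction.

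Now suppose that all functions before $\Phi$ vanish. Then $\sigma=\Lambda H_0=\sum_i\delta_i\xi_i$ and $P_i-Q_i=H_i-\xi_i$. Since $\xi_i^2=\xi_i$,
$$H_{i-1}^2+4(P_i-Q_i)^2=(4H_i+\xi_i)^2+4(H_i-\xi_i)^2=20H_i^2+5\xi_i.$$
Multiply by $20^{i-1}$, sum over $i$, and use $H_r=0$. We obtain
$$H_0^2+\sum_{i=1}^r20^{i-1}\big(4(P_i-Q_i)^2-5\xi_i\big)=0.$$
Therefore
$$\Phi=(\Psi_0-\sigma^2)+4\Lambda^2\sum_{i=1}^r20^{i-1}\big(\Psi_i-(P_i-Q_i)^2\big)\ge0.$$
This proves the claim. It follows that the points of $X$ at which the whole list vanishes span a face of $\operatorname{conv}(X)$, possibly empty.

*The projection.* At such a point $\Psi_0=\sigma^2$. By Lemma 11, there is $\xi'\in\{0,1\}^r$ with
$$\sum_i\delta_i\xi_i+a_0=\sum_i(\delta_i+a_i)\xi'_i.$$
Reducing modulo $\Lambda$ gives $a_0=\sum_ia_i\xi'_i$, and then $\xi'=\xi$. Thus $\xi\in R$.

Conversely, let $\xi$ be a vertex of $R$. Put
$$s=\sigma=\sum_i\delta_i\xi_i,\qquad H_i=\sum_{l>i}4^{l-i-1}\xi_l,\qquad P_i=2H_i,\qquad Q_i=H_i+\xi_i.$$
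The rows of these variables are satisfied. In copy $0$, the number $x_0=\sum_i(\delta_i+a_i)\xi_i$ is a subset sum. In copy $i\ge1$, the number $x_0=H_i-\xi_i+1$ lies in $[0,4^r)$, so it is also a subset sum. Lemma 11 completes these values to a point of the face. Hence the face projects onto $R$.

*Conclusion.* Let $\pi_1,\pi_2,\dots$ be the functions in the list. They have integer coefficients, and the vertices of $\operatorname{conv}(X)$ are integer. Let $W\ge1$ be an integer of polynomial encoding length that bounds all $|\pi_j|$ on $X$. At a vertex, the first nonzero $\pi_j$ is at least one. So $\sum_j(2W)^{-j}\pi_j$ is positive at every vertex outside the face. Its minimum over $X$ is zero if and only if $R\neq\emptyset$. This is a reduction from the subset sum problem, and proves 1.

Göös, Jain and Watson [11] gave an infinite family of bounded-degree graphs on $\nu$ nodes whose stable set polytopes require extended formulations of size $2^{\Omega(\nu/\log\nu)}$. The stable sets of a graph are the projections of the 0-1 solutions of the equations $\xi_v+\xi_w+\xi_{vw}=1$, one for each edge $vw$. Add these equations with distinct powers of four as multipliers. The result is a single equation with the same 0-1 solutions, with $r=O(\nu)$ variables and coefficients of $O(\nu)$ bits. Passing to a face or a projection does not increase the minimum size of an extended formulation. Since $m$ is of order $\nu^2$, statement 2 follows. □

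## 8 Remarks and Open Questions

- Theorem 5 allows large right-hand sides within one capacity, and Theorem 10 allows small right-hand sides between different capacities. By Theorem 12, the two cannot be allowed together unless P = NP. Theorem 12 also shows that the loss of total unimodularity found in [5] cannot be repaired. No family of compact formulations of $\operatorname{conv}(DIV)$ continues to describe the convex hull when arbitrary constraints (13) are appended.

- Theorem 7 reduces the convex hull to the hulls of the sets $Y_e$, but it does not give a compact formulation of these. For bounded $z$, does the convex hull of $\{(s,z,\tau):(s,z)\in DIV,\ \tau_t\ge z_t^2\text{ for }t\in I\}$ have one? Linear optimization over this polyhedron is polynomial by Theorem 5.

- The proof of Theorem 8 relies on the fact that a quadratic cost lets the earlier digits act on the later ones through the single number $\kappa$. We do not know the complexity for general separable convex costs on the slacks, or for the sum of the costs in Theorems 5 and 8.
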